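# REINFORCE Converges with Stale Gradients at Any Learning Rate, up to a Sharp Delay Exponent of 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Robertson et al. (2025) showed that tabular softmax REINFORCE finds an optimal policy in finite-horizon Markov Decision Processes (MDPs) at any constant learning rate, provided each gradient is sampled at the current parameters. We determine how far that requirement can be relaxed. **First**, almost sure convergence holds in every finite-horizon MDP when the gradient applied in round $t$ is up to $O(t^{2/3})$ rounds old. The delays may be chosen adaptively, and the learning rates may be any bounded sequence with divergent sum. **Second**, the exponent is optimal. At every constant learning rate, delays of order $t^{2/3}\log^2t$ can prevent convergence in a four-armed bandit. **Third**, if no three actions at a state share an optimal action value, convergence needs no bound on the growth of the delays, only that each iterate eventually stops being used. The positive results also cover momentum.

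## 1 Introduction

Policy gradient methods are often run asynchronously (Mnih et al., 2016). A worker copies the parameters, samples an episode and returns a gradient, and by then the learner has moved on. The usual remedy for this staleness is a smaller learning rate, and for general objectives some remedy is needed. Even the recursion $x_{t+1}=x_t-\eta x_{t-d}$ is stable only when $\eta=O(1/d)$ (Levin and May, 1976).

Softmax REINFORCE (Williams, 1992) is known to tolerate large learning rates. Mei et al. (2024) proved almost sure convergence at any constant rate in bandits with distinct mean rewards. Robertson et al. (2025, Theorem 4.2) allowed ties and extended the result to finite-horizon MDPs. Both proofs use the fact that an action whose parameter is currently low is rarely sampled, which stale gradients make false. We strengthen the latter theorem as follows. Here $d_t$ denotes the age of the gradient applied in round $t$.

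i) In every finite-horizon MDP, REINFORCE converges to the optimal value almost surely if $d_t=O(t^{2/3})$ and the learning rates are bounded with divergent sum (Theorem 4.3). No relation between the learning rates and the delays is needed. The theorem of Robertson et al. is the case $d_t=0$, $\eta_t=\eta$.

ii) The conclusion can fail when $d_t=O(t^{2/3}\log^2t)$, however small the constant learning rate is (Proposition 2.1).

iii) Failure requires three tied actions. Without such a tie, $t-d_t\to\infty$ suffices (Theorem 4.3). In both convergent regimes, if optimal actions are unique, the last iterate has suboptimality at most $t^{-1+o(1)}$ at any constant learning rate (Theorem 4.5).

Related results fall into three groups.

- **On-policy analyses.** Recent work studies regret (Lattimore, 2026), diffusion models (Jia and Ouyang, 2026) and baselines (Liu et al., 2026) for softmax policy gradient in bandits. These works do not consider delayed gradients.
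- **Asynchronous gradient methods.** These guarantees use small or decaying learning rates, whether the delays are bounded (Shen et al., 2023) or unbounded (Zhou et al., 2018; Mishchenko et al., 2022). The condition $t-d_t\to\infty$ is the total asynchronism of Bertsekas and Tsitsiklis (1989), classically used for contractions and monotone iterations.
- **Off-policy updates.** Wang et al. (2026) prove global convergence of a reward-weighted off-policy update. Their analysis concerns the infinite-sample limit in bandits with a unique optimal action.

We know of no earlier global convergence result for REINFORCE with both arbitrary learning rates and growing delays.

## 2 Challenges of Stale Gradients

### 2.1 Non-Convergence Under Three-Way Ties

In a bandit, write $\pi_\theta(a)\propto e^{\theta(a)}$. Delayed REINFORCE draws $a_t$ from $\mu_t=\pi_{\theta_{t-d_t}}$, observes a reward $G_t$, and sets
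$$\theta_{t+1}=\theta_t+\eta_tG_t(e_{a_t}-\mu_t),\tag{1}$$
where $e_a$ is a coordinate vector.

**Proposition 2.1 (Failure Above the Threshold).** *Consider four arms with deterministic rewards $(1,1,1,2)$, $\theta_0=0$, and any constant learning rate $\eta>0$. There are a constant $\Lambda$ and a rule choosing $d_t\le\Lambda t^{2/3}\log^2(t+2)$ from the earlier rounds with the following property. With positive probability, arm 4 is never played and $\pi_{\theta_t}(4)\le1/4$ for every $t$.*

*Proof sketch.* Suppose a stored policy splits almost all its mass between two tied arms. Its gradients move their two parameters as a random walk and leave the others almost fixed. By stopping this walk at suitable times, one obtains a newer policy of the same kind for another pair of tied arms. The process can be repeated forever. Appendix D gives the proof.

### 2.2 Why the Exponent Is 2/3

Let the delay be at most $D$ around time $T$. An arm whose parameter stays low for $D$ rounds is low in every available policy, so it drops out. To avoid this, the tied arms must take turns being high, which produces about $T/D$ upcrossings of a fixed interval.

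A martingale with that many upcrossings typically also falls to depth $T/D$. Within $D$ rounds it can recover only from depth about $\sqrt D$. These quantities balance at $D=T^{2/3}$. Lemma A.2 makes this argument rigorous.

## 3 An Illustrative Bandit Setting

### 3.1 Delayed Stochastic Gradient Bandit

There are $K$ arms with rewards in $[-R,R]$ and means $q(a)$. Let $\mathcal A^*$ be the set of optimal arms and $\mathcal U$ the set of suboptimal arms. For a vector $v$ and a set $U$, write $v(U)=\sum_{a\in U}v(a)$. Let $\mathcal F_t$ be the information available before the sample of round $t$ is drawn, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

We study update (1) with $\mu_t=\pi_{y_t}$, where $y_t$ may differ from $\theta_{t-d_t}$ by a bounded amount. This slack will accommodate momentum. The learner's policy is $\pi_t=\pi_{\theta_t}$, and $\theta_0$ is arbitrary. The next assumption is in force for all positive results.

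**Assumption 3.1 (Schedule).** The quantities $\eta_t\in[0,\bar\eta]$, $d_t\in\{0,\dots,t\}$ and $y_t$ are $\mathcal F_t$-measurable. Almost surely,
$$\sum_t\eta_t=\infty,\qquad t-d_t\to\infty,\qquad \|y_t-\theta_{t-d_t}\|_\infty\le L .$$
The constants $\bar\eta$ and $L$ are arbitrary.

The divergent sum is necessary, since otherwise the parameters stay bounded. We also require **either one** of the following conditions.

- **(D)** For some constant $\Lambda>0$, $d_t\le\Lambda t^{2/3}$ for all $t$.
- **(T)** No three arms have the same value of $q$.

### 3.2 An Exploration Lemma

**Lemma 3.2 (Exploration).** *Under (D) or (T), almost surely $\sum_t\eta_t\mu_t(a)=\infty$ for every arm $a$.*

*Proof sketch.* An unexplored arm has a bounded parameter. Every other arm therefore moves only a finite total distance while its stale parameter is below any fixed level. The parameters of the worst explored arms have a sum that is bounded above, so these arms must take turns being high. Under (T) there are too few of them to do so. Under (D) they would have to do so too often.

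### 3.3 Convergence with Growing Delays

**Theorem 3.3 (Convergence in Bandits).** *Under (D) or (T), almost surely $\pi_t(\mathcal A^*)\to1$ and $\mu_t(\mathcal A^*)\to1$.*

Following Robertson et al. (2025), we treat optimal and suboptimal parameters separately. Both propositions assume (D) or (T).

**Proposition 3.4 (Optimal Parameters).** *If $\mathcal U\ne\emptyset$, then $\theta_t(\mathcal A^*)\to\infty$ almost surely.*

**Proposition 3.5 (Suboptimal Parameters).** *For every $b\in\mathcal U$, $\sup_t\theta_t(b)<\infty$ almost surely.*

*Proof of Theorem 3.3.* For each $b\in\mathcal U$, the propositions give $\max_{a\in\mathcal A^*}\theta_t(a)-\theta_t(b)\to\infty$. By Assumption 3.1 the same holds for $y_t$. Hence $\pi_t(b)\to0$ and $\mu_t(b)\to0$. ∎

Appendix B proves the lemma and the propositions in the more general setting that follows.

## 4 Reinforcement Learning

### 4.1 Nonstationary Bandit Setting

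A state of an MDP may go unvisited in an episode, and its action values change as later states learn. Accordingly, let round $t$ take place with $\mathcal F_t$-measurable probability $\nu_t$. If it does not take place, then $\theta_{t+1}=\theta_t$. If it does, we draw $a_t\sim\mu_t$ and apply (1).

Given $\mathcal F_t$ and $a_t=a$, the reward $G_t\in[-R,R]$ has mean $q(a)-\gamma_t(a)$. Here $q\in[-R,R]^K$ is deterministic and $\gamma_t(a)\ge0$ is $\mathcal F_t$-measurable. Put
$$w_t=\eta_t\nu_t,\qquad p_t=w_t\sum_a\mu_t(a)\gamma_t(a).$$

We call the bandit *active* if $\sum_tw_t=\infty$, and arm $a$ *explored* if $\sum_tw_t\mu_t(a)=\infty$. For an integer $m\ge1$, a nonnegative sequence $(v_t)$ is *$m$-quiet* if
$$\min_{1\le j\le m}\ \sum_{jT\le t<(j+1)T}v_t=o(T^{1/3})\qquad(T\to\infty).$$
This property is preserved by multiplying by a constant and by adding a summable sequence.

**Theorem 4.1 (Nonstationary Bandits).** *Suppose that, almost surely, $\gamma_t(a)\to0$ for every explored arm. Suppose also that either (T) holds, or (D) holds and $(p_t)$ is almost surely $m$-quiet for a fixed $m$. Then, almost surely on the event that the bandit is active, every arm is explored and the conclusions of Propositions 3.4 and 3.5 hold.*

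Section 3 is the case $\nu_t=1$, $\gamma_t=0$.

### 4.2 Reinforcement Learning Setting

The MDP has a finite state set $\mathcal S$ split into disjoint layers $\mathcal S_0,\dots,\mathcal S_{H-1}$. It has finite action sets, transitions $P$ from each layer to the next, and an initial distribution $\rho$ on $\mathcal S_0$. Rewards may be random, and $R$ bounds the absolute value of every return. We use the standard value functions $V^\pi,Q^\pi,V^*,Q^*$. A state is *reachable* if some policy visits it with positive probability.

Policies are tabular, with $\pi_\theta(a|s)\propto e^{\theta(s,a)}$.

> **Algorithm 1 (Delayed REINFORCE).** In round $t$, sample an episode from $\mu_t=\pi_{y_t}$. At each visited state $s$, let $a_t(s)$ be the action taken and $G_t(s)$ the return from $s$ onward, and set
> $$\theta_{t+1}(s,\cdot)=\theta_t(s,\cdot)+\eta_tG_t(s)\big(e_{a_t(s)}-\mu_t(\cdot|s)\big).$$
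> Leave the other parameters unchanged.

Assumption 3.1 and condition (D) are as before. Condition (T) now says that no three actions at one state have the same $Q^*$-value. Let $\nu_t(s)$ be the probability that $\mu_t$ visits $s$, and let $w_t(s)=\eta_t\nu_t(s)$.

### 4.3 RL Exploration Lemma

**Lemma 4.2.** *Under (D) or (T), almost surely $\sum_tw_t(s)\mu_t(a|s)=\infty$ for every reachable state $s$ and every action $a$ at $s$.*

### 4.4 Convergence in Finite-Horizon MDPs

**Theorem 4.3 (Main Theorem).** *Run Algorithm 1 under Assumption 3.1, and suppose (D) or (T) holds. Then, almost surely, for every reachable state $s$,*
$$V^{\pi_t}(s)\to V^*(s)\qquad\text{and}\qquad V^{\mu_t}(s)\to V^*(s).$$
*The same holds for $\pi_{x_t}$ whenever $\sup_t\|x_t-\theta_t\|_\infty<\infty$.*

*Proof sketch.* We use backward induction over the layers, as Robertson et al. do. Under (D), convergence of the later values does not suffice for our argument, because a slowly vanishing drift could pay for the upcrossings of Section 2.2. We show that this drift totals only $O(\log T)$ over $O(T)$ rounds, once one delay window per later state is removed. Theorem 4.1 then applies. Appendix C proves the lemma and the theorem together.

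**Corollary 4.4 (Momentum and Workers).** *At any constant learning rate, the value of the learner's policy converges almost surely to the optimum at every reachable state in both of the following cases.*

*(a) The delayed gradients are combined with heavy-ball momentum $\beta\in[0,1)$, the delays are as in Assumption 3.1, and (D) or (T) holds.*

*(b) A fixed number of workers run infinitely many episodes in total, each started at the learner's current parameters. Completion times are arbitrary and may depend on the outcomes of all episodes already started.*

**Theorem 4.5 (Last-Iterate Rate).** *In Theorem 4.3, suppose every reachable state has a unique optimal action. Then almost surely*
$$V^*(\rho)-V^{\pi_t}(\rho)\le\Big(\sum_{k<t}\eta_k\Big)^{-1+o(1)}.$$

## 5 Conclusions and Future Work

For asymptotic convergence, tabular REINFORCE does not need to reduce its learning rate to compensate for stale gradients. The largest polynomial delay exponent it tolerates on all finite-horizon MDPs is exactly $2/3$, and only three-way ties impose this limit.

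A factor of $\log^2t$ separates our two delay bounds. The counterexample chooses delays adaptively, and we do not know whether delays fixed in advance have the same threshold. Our results are asymptotic and do not bound the length of the initial transient.

## A Technical Tools

Asymptotic notation is pathwise, so implied constants may be random. "Eventually" means from some finite random time onward.

**Lemma A.1.** *Let $v_t$ be $\mathcal F_{t+1}$-measurable with $|v_t|\le B$. Put $M_t=\sum_{k<t}(v_k-\mathbb E_kv_k)$ and $\Gamma_t=\sum_{k<t}\mathbb E_k|v_k|$. Almost surely, $M_t$ converges if $\Gamma_\infty<\infty$, and $M_t=o(\Gamma_t)$ otherwise.*

*Proof.* A square-integrable martingale converges on $\{\langle M\rangle_\infty<\infty\}$ and is $o(\langle M\rangle_t)$ on the complement (Williams, 1991, §§12.13–12.14). Here $\langle M\rangle_t\le B\Gamma_t$. ∎

Define the *window* $W_t=\{k\in\mathbb N:t-\Lambda t^{2/3}\le k\le t\}$. Its left endpoint is nondecreasing for large $t$, and (D) gives $t-d_t\in W_t$.

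**Lemma A.2 (No Sustained Oscillation).** *Let $\Phi$ be a finite nonempty set, and let $Z_t(b)$, $b\in\Phi$, be adapted processes with increments bounded by $B$. The following three properties hold together with probability zero:*

1. *The sequence $v_t=\sum_{b\in\Phi}\big(\mathbb E_t[Z_{t+1}(b)-Z_t(b)]\big)^+$ is $m$-quiet.*
2. *For every $b\in\Phi$, $\max_{k\in W_t}Z_k(b)\to\infty$.*
3. *Eventually $\min_{b\in\Phi}\min_{k\in W_t}Z_k(b)\le0$.*

*Proof.* Fix $\alpha,\lambda\ge1$. In this proof, $C$ denotes deterministic constants depending only on $B,\Lambda,m,|\Phi|$. For large $T$, set
$$D=\lceil\Lambda((m+1)T)^{2/3}\rceil,\qquad N=\lfloor T/(2D+2)\rfloor,\qquad J=(\alpha+1)T^{1/3}.$$
Then $D\le CT^{2/3}$ and $N-1\ge T^{1/3}/C$.

Fix $j\in\{1,\dots,m\}$ and $b\in\Phi$, and let $u=jT+(N-1)(2D+2)$. Define two stopping times:

- $\tau$ is the first $t\in[jT,u)$ with $Z_t(b)\le-J$, or $u$ if there is none.
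- $\sigma$ is the first $t\ge jT$ with $\sum_{k=jT}^tv_k>T^{1/3}$.

Let $U$ count the upcrossings of $[0,\lambda]$ by $Z(b)$ during $[jT,\tau\wedge\sigma]$.

We apply Doob's upcrossing argument. Sum the increments of $Z(b)$ from each time it is at most $0$ until it next reaches $\lambda$, stopping at $\tau\wedge\sigma$. Each completed passage contributes at least $\lambda$, and an incomplete one contributes at least $-(J+B)$. By the definition of $\sigma$, the sum has expectation at most $T^{1/3}$. Hence $\lambda\,\mathbb EU\le J+B+T^{1/3}$, and
$$\mathbb P\big(U\ge(N-1)/|\Phi|\big)\le C\alpha/\lambda.\tag{2}$$
If $M$ is the martingale part of $Z(b)$, Kolmogorov's maximal inequality gives
$$\mathbb P\Big(\max_{0\le k\le D}(M_{\tau+k}-M_\tau)\ge\alpha T^{1/3}\Big)\le\frac{B^2D}{\alpha^2T^{2/3}}\le\frac C{\alpha^2}.\tag{3}$$

Now suppose properties 1–3 hold. We claim that, for every large $T$, one of the events in (2) and (3) occurs for some $j$ and $b$.

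Choose $j$ such that $\sum_{jT\le t<(j+1)T}v_t\le T^{1/3}$. Then $\sigma\ge(j+1)T$. Split $[jT,u)$ into $N-1$ pieces of $2D+2$ times. Each half of each piece contains a window. So in each piece, some process is at most $0$ in the first half and at least $\lambda$ in the second. Some $b$ does this in at least $(N-1)/|\Phi|$ pieces.

If $\tau=u$ for this $b$, the event in (2) occurs. Otherwise $Z_\tau(b)\le-J$, and by property 2 the process is nonnegative at some time in $[\tau,\tau+D]\subset[jT,(j+1)T)$. The drift accounts for at most $T^{1/3}$ of this rise, so the event in (3) occurs. This proves the claim.

By a union bound and Fatou's lemma, properties 1–3 hold together with probability at most $C(\alpha/\lambda+\alpha^{-2})$. Let $\lambda\to\infty$, and then $\alpha\to\infty$. ∎

## B Bandits

We prove Theorem 4.1, which contains the results of Section 3. We work on the event that the bandit is active. Lemma A.2 will be used for random sets of arms, which is legitimate because it holds simultaneously for the finitely many deterministic sets.

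### B.1 Pairwise Flows

Let $\xi_t=\theta_{t+1}-\theta_t$. Define
$$\xi_t(a,b)=\eta_tG_t\big(\mathbb I\{a_t=a\}\mu_t(b)-\mathbb I\{a_t=b\}\mu_t(a)\big),$$
with value zero if the round does not take place. Then $\xi_t(a,b)=-\xi_t(b,a)$ and $\xi_t(a)=\sum_{b\ne a}\xi_t(a,b)$. All these increments are bounded by $B=\bar\eta R$. For $a\ne b$,
$$\mathbb E_t\xi_t(a,b)=w_t\mu_t(a)\mu_t(b)\big(q(a)-q(b)-\gamma_t(a)+\gamma_t(b)\big),\qquad \mathbb E_t|\xi_t(a,b)|\le2Rw_t\mu_t(a)\mu_t(b).$$
In particular,
$$\mathbb E_t|\xi_t(b)|\le2Rw_t\mu_t(b),\qquad \mathbb E_t\xi_t(b)\le w_t\mu_t(b)\sum_a\mu_t(a)\big(q(b)-q(a)\big)+\mu_t(b)p_t.\tag{4}$$

For $a\ne b$, put
$$X_t(a,b)=\sum_{k<t}\xi_k(a,b),\qquad f_t(a,b)=\sum_{k<t}w_k\mu_k(a)\mu_k(b),$$
and extend both to disjoint sets by summation. By antisymmetry, for every set $U$ of arms,
$$\theta_t(U)=\theta_0(U)+X_t(U,U^c).\tag{5}$$
If $f_\infty(a,b)=\infty$, then both arms are explored, so $\gamma_t(a),\gamma_t(b)\to0$. Whether or not $f_\infty(a,b)$ is finite, Lemma A.1 therefore gives
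$$X_t(a,b)=\big(q(a)-q(b)+o(1)\big)f_t(a,b)+O(1).\tag{6}$$
Let $\Delta$ be the smallest nonzero gap between values of $q$, if there is one. Then
$$X_t(b,a)\le-\tfrac\Delta2f_t(a,b)+O(1)\qquad\text{whenever }q(b)<q(a).\tag{7}$$

Finally, let $g_t=f_t(\mathcal A^*,\mathcal U)$. Since $\mu_t(\mathcal A^*)+\mu_t(\mathcal U)=1$,
$$w_t\min\{\mu_t(\mathcal A^*),\mu_t(\mathcal U)\}\le2(g_{t+1}-g_t).\tag{8}$$

### B.2 Exploration and Optimal Parameters

Call an explored arm $b$ *escaping* if
$$\sum_tw_t\mu_t(b)\,\mathbb I\{y_t(b)\le\lambda\}<\infty\qquad\text{for every }\lambda.$$
For such an arm, $y_t(b)$ is unbounded above, and hence so is $\theta_t(b)$. Since the bandit is active, some arm is explored. Let $\Phi_0$ consist of the arms with the smallest $q$ among the explored arms.

**Lemma B.1.** *Almost surely, some arm of $\Phi_0$ is not escaping.*

*Proof.* Suppose all of them are escaping. Every arm outside $\Phi_0$ is either unexplored or strictly better. By (6) and (7), $X_t(b,a)$ is bounded above for $b\in\Phi_0$ and $a\notin\Phi_0$. By (5), $\theta_t(\Phi_0)$ is bounded above. This is already a contradiction if $|\Phi_0|=1$.

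*Under (T).* The remaining case is $\Phi_0=\{b,c\}$. Then $\min\{y_t(b),y_t(c)\}\le\lambda$ for some $\lambda$ and all $t$. Consequently,
$$\mu_t(b)\mu_t(c)\le\mu_t(b)\mathbb I\{y_t(b)\le\lambda\}+\mu_t(c)\mathbb I\{y_t(c)\le\lambda\},$$
so $f_\infty(b,c)<\infty$. By (5) and (6), $\theta_t(b)$ is bounded above, a contradiction.

*Under (D).* We verify the three properties of Lemma A.2 for $\theta_t(b)$, $b\in\Phi_0$.

By (4), the positive part of each drift is at most $p_t+2Rw_t\sum_{a\text{ unexplored}}\mu_t(a)$. The second term is summable, which gives property 1.

Suppose property 2 fails for $b$. Then for some $\lambda$ there are arbitrarily large $t$ with $\theta_k(b)\le\lambda$ throughout $W_t$. Since $b$ is escaping, (4) and Lemma A.1 show that $\sum_k\mathbb I\{y_k(b)\le\lambda'\}|\xi_k(b)|<\infty$ for every integer $\lambda'$. We may therefore choose such a $t$ with
$$\sum_{k\ge t}\mathbb I\{y_k(b)\le\lambda+1+L\}\,|\xi_k(b)|\le1.$$
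Let $t'\ge t$, and suppose $\theta_k(b)\le\lambda+1$ for $\min W_t\le k\le t'$. By (D), $y_k(b)\le\lambda+1+L$ for $t\le k\le t'$, so $\theta_{t'+1}(b)\le\lambda+1$. By induction $\theta_k(b)$ is bounded above, which is impossible for an escaping arm. Thus property 2 holds.

Since $\theta_t(\Phi_0)$ is bounded above, one parameter in $\Phi_0$ is negative whenever another is large enough. Property 3 therefore follows from property 2. Lemma A.2 completes the proof. ∎

*Proof that every arm is explored (Lemma 3.2).* Suppose $a$ is unexplored. By (5) and (6), $\theta_t(a)$ is bounded, and hence so is $y_t(a)$. For every $b$ and $\lambda$, it follows that $\mu_t(b)\mathbb I\{y_t(b)\le\lambda\}=O(\mu_t(a))$. Every explored arm is then escaping, contrary to Lemma B.1. ∎

From now on, assume $\mathcal U\ne\emptyset$. Since all arms are explored, $\gamma_t\to0$ and $\Phi_0\subset\mathcal U$.

*Proof of Proposition 3.4.* By (5) and (7), $\theta_t(\mathcal A^*)\ge\frac\Delta2g_t-O(1)$. It suffices to prove $g_t\to\infty$.

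If $g_\infty<\infty$, then $\theta_t(\mathcal A^*)$ is bounded by (6), so $\max_{a\in\mathcal A^*}y_t(a)$ is bounded below. For $b\in\Phi_0$ and any $\lambda$, this gives
$$\mu_t(b)\mathbb I\{y_t(b)\le\lambda\}=O\big(\min\{\mu_t(\mathcal A^*),\mu_t(\mathcal U)\}\big).$$
By (8), every arm of $\Phi_0$ is escaping, contrary to Lemma B.1. ∎

With $\kappa=\Delta/(4K)$, this proof also shows that
$$g_t\to\infty,\qquad\text{and eventually}\quad\max_{a\in\mathcal A^*}y_t(a)\ge\kappa g_{t-d_t}.\tag{9}$$

### B.3 Suboptimal Parameters

*Proof of Proposition 3.5.* As in Robertson et al. (2025), we induct over classes of equally good arms, starting from the worst. Let $\Phi\subset\mathcal U$ be such a class, and let $\Phi^-$ be the set of strictly worse arms. Assume that the parameters of $\Phi^-$ are bounded above.

By (9), $\mu_t(\Phi^-)=o(\mu_t(\mathcal A^*))$. For $b\in\Phi$, the sum over $a$ in (4) is at most $2R\mu_t(\Phi^-)-\Delta\mu_t(\mathcal A^*)$. Hence eventually
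$$\mathbb E_t\xi_t(b)\le\mu_t(b)p_t.\tag{10}$$
We will also use the following consequence of (6). For distinct $b,c\in\mathcal U$,
$$\min\{\mu_t(b),\mu_t(c)\}=o(\mu_t(\mathcal A^*))\quad\Longrightarrow\quad X_t(b,c)=o(g_t).\tag{11}$$
Indeed, the hypothesis gives $\mu_t(b)\mu_t(c)=o(\mu_t(\mathcal A^*)\mu_t(\mathcal U))$, so $f_t(b,c)=o(g_t)$.

Call round $t$ *low* for $b$ if $y_t(b)\le\frac\kappa2g_{t-d_t}$. This is an $\mathcal F_t$-measurable event. By (9), $\mu_t(b)=o(\mu_t(\mathcal A^*))$ along the low rounds. Call $b\in\Phi$ *settled* if eventually every round is low for $b$.

**Step 1: under (T), every arm of $\Phi$ is settled.** We have $f_t(\Phi,\Phi^-)=o(f_t(\Phi,\mathcal A^*))+O(1)$. Thus (5)–(7) show that $\theta_t(\Phi)$ is bounded above.

If $\Phi=\{b,c\}$, then $\min\{y_t(b),y_t(c)\}$ is bounded above, so (9) and (11) give $X_t(b,c)=o(g_t)$. Whether $\Phi$ has one or two arms, (5), (7) and (11) now give $\theta_t(b)\le o(g_t)$ for each $b\in\Phi$. Hence $b$ is settled.

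**Step 2: under (D), an unsettled arm is high in every late window.** Fix $b\in\Phi$, and put
$$Y_t=\sum_{k<t}\mathbb I\{k\text{ is low for }b\}\,\xi_k(b).$$
On late low rounds, (8) gives $w_k\mu_k(b)\le2(g_{k+1}-g_k)$. By (4) and Lemma A.1, the martingale part of $Y_t$ is $o(g_t)$. By (10) and $\gamma_k\to0$, the positive parts of its drifts also sum to $o(g_t)$. Since $g_t$ increases to infinity,
$$\max_{k\le t}(Y_t-Y_k)=o(g_t).\tag{12}$$

Suppose there are arbitrarily large $t$ such that $\theta_k(b)\le\frac\kappa4g_k$ throughout $W_t$. Choose one so large that $L\le\frac\kappa8g_{\min W_t}$ and, by (12), $Y_{t'}-Y_t\le\frac\kappa8g_{t'}$ for all $t'\ge t$.

Let $t'\ge t$, and suppose $\theta_k(b)\le\frac{3\kappa}8g_k$ for $\min W_t\le k\le t'$. Then rounds $t,\dots,t'$ are low for $b$, and
$$\theta_{t'+1}(b)=\theta_t(b)+Y_{t'+1}-Y_t\le\tfrac{3\kappa}8g_{t'+1}.$$
By induction, $b$ is settled. Consequently, if $b$ is unsettled, then
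$$\text{for all large }t\text{ there is }k\in W_t\text{ with }\theta_k(b)>\tfrac\kappa4g_k.\tag{13}$$

**Step 3: under (D), every arm of $\Phi$ is settled.** Let $\Phi'$ be the set of unsettled arms of $\Phi$, and suppose it is nonempty. Its flows with better arms are bounded above by (7). Its flows with $\Phi^-$ and with the settled arms are $o(g_t)$ by (11). Hence $\theta_t(\Phi')\le o(g_t)$.

We check Lemma A.2 for $\theta_t(b)$, $b\in\Phi'$. Property 1 follows from (10), and property 2 follows from (13). At a late time $k$ supplied by (13), the bound $\theta_k(\Phi')\le o(g_k)$ forces some parameter in $\Phi'$ to be negative, which gives property 3. Thus $\Phi'$ is almost surely empty.

**Step 4: closing the induction.** All arms of $\Phi$ are settled, so $\mu_t(\Phi\cup\Phi^-)=o(\mu_t(\mathcal A^*))$. For $b\in\Phi$ and any other $c\in\Phi\cup\Phi^-$, it follows that $f_t(b,c)=o(f_t(b,\mathcal A^*))+O(1)$. By (5)–(7),
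$$\theta_t(b)\le-\big(\tfrac\Delta2-o(1)\big)f_t(b,\mathcal A^*)+O(1),$$
which is bounded above. This proves the proposition and completes the proof of Theorem 4.1. ∎

## C Reinforcement Learning

*Proof of Lemma 4.2 and Theorem 4.3.* The updates at a state $s$ form a nonstationary bandit with
$$\nu_t=\nu_t(s),\qquad q(a)=Q^*(s,a),\qquad\gamma_t(a)=Q^*(s,a)-Q^{\mu_t}(s,a).$$
Write $\mathcal U_s$, $p_t(s)$ and $g_t(s)$ for the associated objects. If $s'$ lies in the next layer, then $w_t(s')\ge w_t(s)\mu_t(a|s)P(s'|s,a)$. Hence
$$a\text{ explored at }s\ \text{ and }\ P(s'|s,a)>0\quad\Longrightarrow\quad s'\text{ active}.\tag{14}$$

We prove two claims by backward induction over the layers:

- The bandit at $s$ satisfies the hypotheses of Theorem 4.1.
- Almost surely, if $s$ is active, all the value limits in Theorem 4.3 hold at $s$.

Assume both claims for all layers after that of $s$. For the last layer this assumption is empty, and $\gamma_t=0$.

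**The bias vanishes on explored actions.** If $a$ is explored at $s$, its successors are active by (14). The induction hypothesis gives
$$\gamma_t(a)=\sum_{s'}P(s'|s,a)\big(V^*(s')-V^{\mu_t}(s')\big)\to0.$$

**Under (D), the sequence $p_t(s)$ is quiet.** Unrolling the Bellman equations expresses $\gamma_t(a)$ as the expected sum of $V^*(s')-Q^*(s',a')$ over the later steps of the episode, conditional on $(s,a)$. Each term is at most $2R$, and it vanishes when $a'$ is optimal. Therefore
$$p_t(s)\le2R\sum_{s'\text{ in later layers}}\ell_t(s'),\qquad\ell_t(s')=w_t(s')\mu_t(\mathcal U_{s'}|s').\tag{15}$$

If $s'$ is inactive or $\mathcal U_{s'}=\emptyset$, then $\ell_t(s')$ is summable. Otherwise Proposition 3.5 and (9) apply at $s'$. Together with (8), they give, for large $t$,
$$\ell_t(s')=O\big(e^{-\kappa g_{t-d_t}(s')}\big),\qquad\ell_t(s')\le2\big(g_{t+1}(s')-g_t(s')\big),\tag{16}$$
where $\kappa>0$ depends on $s'$.

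Set $m=2|\mathcal S|+1$ and $D=\lceil\Lambda((m+1)T)^{2/3}\rceil$. Let $\tau$ be the first $t$ with $g_{t+1}(s')>\kappa^{-1}\log T$. Consider the rounds in $[T,(m+1)T)$.

- Those with $t<\tau$ contribute $O(\log T)$ to $\sum_t\ell_t(s')$, by the second bound in (16).
- Those with $t>\tau+D$ have $t-d_t\ge\tau+1$. By the first bound, each contributes $O(1/T)$.

Thus the total outside $[\tau,\tau+D]$ is $O(\log T)$. For large $T$, this exceptional interval meets at most two of the $m$ blocks $[jT,(j+1)T)$. Some block therefore avoids the exceptional intervals of all later states. By (15), the sum of $p_t(s)$ over that block is $O(\log T)$. So $p_t(s)$ is $m$-quiet.

**The values converge.** Theorem 4.1 now applies at $s$. If $s$ is active, every action at $s$ is explored, so all successors of $s$ are active and their values converge. Moreover, for each $b\in\mathcal U_s$,
$$\max_{a\notin\mathcal U_s}\theta_t(s,a)-\theta_t(s,b)\to\infty.$$
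The same holds for $y_t$ and for any $x_t$ within bounded distance of $\theta_t$. Each of the corresponding policies thus gives vanishing probability to $\mathcal U_s$. The Bellman equation yields the value limits at $s$, completing the induction.

Finally, every state in the support of $\rho$ is active, because $\sum_t\eta_t=\infty$. All actions at active states are explored, so (14) shows, layer by layer, that every reachable state is active. ∎

*Proof of Corollary 4.4.* We use the standard auxiliary sequences for momentum (Ghadimi et al., 2015) and for asynchronous workers (Mishchenko et al., 2022). Let $v_t$ be the REINFORCE gradient of episode $t$, so that $\|v_t\|_\infty\le R$.

(a) The algorithm is $h_{t+1}=\beta h_t+v_t$ and $x_{t+1}=x_t+\eta h_{t+1}$, with $h_0=0$ and $v_t$ sampled at $y_t=x_{t-d_t}$. Put $\theta_t=x_t+\frac{\eta\beta}{1-\beta}h_t$. Then
$$\theta_{t+1}=\theta_t+\frac\eta{1-\beta}v_t,\qquad\|\theta_t-x_t\|_\infty\le\frac{\eta\beta R}{(1-\beta)^2}.$$
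Theorem 4.3 applies.

(b) Number the episodes in the order they start. Let $y_t$ be the learner's parameters when episode $t$ starts. Let $\mathcal F_t$ contain the outcomes of all earlier-started episodes and the scheduling decisions so far. Put $\theta_t=\theta_0+\eta\sum_{k<t}v_k$.

With $n$ workers, at most $n$ of these gradients are outstanding at any moment. The learner's parameters therefore stay within $n\eta R$ of the current $\theta_t$. Apply Theorem 4.3 with $d_t=0$ and $L=n\eta R$. ∎

## D The Delay Threshold

*Proof of Proposition 2.1.* Constants $C$ depend only on $\eta$. For $n\ge n_0$, where $n_0$ will be large, put
$$r_n=4\log n,\qquad D_n=\lceil n^2\log^6n\rceil.$$
The delay rule follows a plan. If the plan fails at any point, the rule uses zero delay forever after.

**Initial phase.** Use $d_t=t$, so that the sampling policy is uniform. Require the following finite sequence of outcomes.

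1. Arms 1 and 2 are each played $\lceil r_{n_0}/\eta\rceil$ times. Store the resulting iterate. Its first two coordinates are equal and exceed the other two by at least $r_{n_0}$.
2. Arm 3 is played until its parameter is within $\eta$ of $r_{n_0}$ plus the mean of the first three parameters.

This phase has a deterministic length $t_0$ and succeeds with probability $4^{-t_0}$. Let $c_0$ be the mean of the first three coordinates of $\theta_{t_0}$, and put $z_{t_0}=\theta_{t_0}-c_0\mathbf 1$. Then $z_{t_0}(4)=-\eta t_0/3\le-2$ for large $n_0$.

**Idealized coordinates.** In each later round, the plan designates one or two of the first three arms as *wanted*. It fails if any other arm is drawn. Let $\tilde\mu_t$ be $\mu_t$ conditioned on the wanted arms, and let $\epsilon_t$ be the probability of an unwanted arm. Until failure, define
$$z_{t+1}=z_t+\eta(e_{a_t}-\tilde\mu_t).$$
The coordinate $z_t(4)$ is constant, and $z_t(1)+z_t(2)+z_t(3)=0$. Every observed reward is $1$, so comparison with (1) gives
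$$\|\theta_t-c_0\mathbf 1-z_t\|_\infty\le\eta\sum_{t_0\le u<t}\epsilon_u.\tag{17}$$

**Cycles.** Cycle $n\ge n_0$ starts with a labelling $\{i,j,k\}=\{1,2,3\}$ that satisfies two conditions:

- $|z(k)-r_n|\le\eta$ and $|z(i)|,|z(j)|\le3r_n$.
- In the stored iterate, coordinates $i$ and $j$ differ by at most $\eta+2$. Both exceed the other two coordinates by at least $4\log(n-1)-2\eta-2$.

The initial phase establishes these conditions for $n=n_0$.

To *walk* means to sample from this stored iterate, with arms $i$ and $j$ wanted. Walking leaves $z(k)$ fixed. The cycle has four stages.

1. Walk until $|z(i)|\le\eta$.
2. For $D_n$ rounds, use zero delay with only arm $k$ wanted. The vector $z$ does not change.
3. Walk until $|z(i)-z(k)|\le\eta$. Save the current iterate for the next cycle.
4. Walk, still with the old stored iterate, until $|z(j)-r_{n+1}|\le\eta$.

The plan fails if a walk has not finished after $D_n$ rounds.

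Suppose the right side of (17) is at most $1$ so far. At the end of stage 3, both $z(i)$ and $z(k)$ are at least $r_n-2\eta$, while $z(j)$ and $z(4)$ are negative. At the end of stage 4, $|z(i)|\le r_n+r_{n+1}+2\eta\le3r_{n+1}$. So the two conditions hold for cycle $n+1$, with pair $\{i,k\}$ and third arm $j$.

During stage 2, arm $k$ leads every other arm by at least $r_n-2\eta-2$. Together with the condition on the stored iterate, this gives $\epsilon_t\le Cn^{-4}$ throughout cycle $n$. The cycle lasts at most $4D_n$ rounds. Choose $n_0$ so large that
$$\sum_{n\ge n_0}4CD_nn^{-4}\le\min\{1/4,1/\eta\}.$$
By induction over rounds, the right side of (17) then stays at most $1$ until failure. Moreover, after a successful initial phase, the probability of failing through an unwanted arm is at most $1/4$.

**The walks finish in time.** Generate each round by drawing from $\tilde\mu_t$ and independently replacing the draw by an unwanted arm with probability $\epsilon_t$. Within one walk, the draws before replacement give the steered coordinate independent, identically distributed steps. These steps have mean zero, absolute value at most $\eta$, and variance at least some $v>0$ depending only on $\eta$.

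The target is at distance $x\le6r_n$ from the start. Stop when the walk comes within $\eta$ of the target or has moved $\sqrt{D_n}$ in the opposite direction. Measured away from the target, the stopped displacement lies in $[-x,\sqrt{D_n}+\eta]$ and has mean zero.

By optional stopping, the second exit has probability at most $x/\sqrt{D_n}$, and the expected stopping time is at most $x(\sqrt{D_n}+\eta)/v$. By Markov's inequality, the walk is unfinished after $D_n$ rounds with probability at most
$$\frac{Cr_n}{\sqrt{D_n}}\le\frac{4C}{n\log^2n}.$$
For large $n_0$, these bounds sum to at most $1/4$ over all walks. The plan therefore succeeds forever with probability at least $4^{-t_0}/2$.

**The delay bound.** In cycle $n>n_0$, the stored iterate was saved in cycle $n-1$, so $d_t\le8D_n$. Because of stage 2, every round of cycle $n\ge2n_0$ satisfies
$$t\ge\sum_{n_0\le l<n}D_l\ge n^3\log^6n/C.$$
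Hence $d_t\le Ct^{2/3}\log^2t$ in these cycles. All earlier delays are bounded by a deterministic constant, and $d_0=0$. The stated bound follows on every sample path.

**Non-convergence.** If the plan succeeds, arm 4 is never played. Also, $\theta_t(4)$ never exceeds the mean of the other three parameters. This is immediate in the initial phase, and afterwards it follows from (17) and $z_t(4)\le-2$. Jensen's inequality gives $\sum_{a\le3}e^{\theta_t(a)}\ge3e^{\theta_t(4)}$, so $\pi_{\theta_t}(4)\le1/4$. ∎

## E Convergence Rate

*Proof of Theorem 4.5.* Fix a reachable state with optimal action $a^*$ and a suboptimal action $b$, and use the notation of Appendix B. Write $\Delta_c=q(a^*)-q(c)$.

Since $\mu_t(a^*)\to1$ and $b$ is explored, $f_t(a^*,b)\to\infty$. Also, $f_t(b,c)=o(f_t(a^*,b))$ for every other suboptimal action $c$. By (5) and (6),
$$\theta_t(a^*)-\theta_t(b)=(1+o(1))F_t,\qquad F_t=\Delta_bf_t(a^*,b)+\sum_{c\ne a^*}\Delta_cf_t(a^*,c).\tag{18}$$

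Fix $\epsilon>0$. The sequence $F_t$ is nondecreasing and unbounded, so eventually
$$\frac{\mu_t(b)}{\mu_t(a^*)}\ge e^{-(1+\epsilon)F_{t-d_t}}\ge e^{-(1+\epsilon)F_t}.$$
Thus eventually $F_{t+1}-F_t\ge\frac12\Delta_bw_te^{-(1+\epsilon)F_t}$. Convexity of the exponential gives
$$e^{(1+\epsilon)F_{t+1}}-e^{(1+\epsilon)F_t}\ge\tfrac12\Delta_bw_t.$$
Sum over $t$, use (18), and let $\epsilon\to0$. This yields $\pi_t(b)\le\big(\sum_{k<t}w_k\big)^{-1+o(1)}$.

Let $\mathcal S^*$ be the set of states that the optimal policy visits with positive probability. For $s\in\mathcal S^*$, the probability $\nu_t(s)$ has a positive limit, so $\sum_{k<t}w_k(s)$ is of the same order as $\sum_{k<t}\eta_k$. Coupling $\pi_t$ with the optimal policy until their actions first differ gives
$$V^*(\rho)-V^{\pi_t}(\rho)\le2R\sum_{s\in\mathcal S^*}\pi_t(\mathcal U_s|s)\le\Big(\sum_{k<t}\eta_k\Big)^{-1+o(1)}.\qquad∎$$
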